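# Monotone Transfer Identification from Data with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online identification of a linear system from noisy input–state data that need not be informative, given a model of a similar system. We assume a known noise bound and a known bound $\rho<\pi/2$ on the Fubini–Study distance between the two systems. For any $\kappa\ge\sec\rho$, we construct subspace estimates that fit the data to within $\kappa$ times the noise bound. Every change of the estimate strictly reduces its chordal, Procrustes, geodesic and Fubini–Study distances to the true system. No method has this property for $\kappa<\sec\rho$. With two or more states, no finite $\kappa$ gives it for the largest principal angle. Whenever the estimate represents a state-space model, for which we give a sufficient condition, we bound the parameter error. For exact data the estimates coincide with those of Mukesh and Chakraborty, and the bound improves their main theorem.

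## 1 Introduction

A plant often has to be controlled before enough data have been collected to identify it. A model of a similar plant can supply the missing information. The risk is that a few noisy samples may spoil a good initial model. It is therefore natural to ask for an estimate that explains the measurements and is improved by every update.

Data from similar systems have been used in weighted least squares [Xin et al., 2025] and for stabilization [Li et al., 2024]. Mukesh and Chakraborty [2026], cited below as [MC], represent systems by subspaces and complete the span of the measurements with directions taken from the similar system. Their Theorem 5 concerns the monotone decrease of the largest principal angle to the true system. Their main result, Theorem 9, bounds the parameter error in terms of that angle. Both need exact data, and [MC] leave the noisy case open.

The closest results with noise come from subspace tracking. Zhang and Balzano [2016] prove monotone improvement for a Grassmannian gradient method with exact data, and bounds in expectation with independent noisy samples. Sasfi et al. [2024] apply gradient descent to the cost used here, under bounded noise. Their guarantee requires the data window to excite all directions, and its additive noise term allows the error to increase. Abdelwahab et al. [2026] incorporate a reference subspace through a Bayesian prior with a chosen weight. Jin and Coulson [2026] convert chordal distances into prediction errors. None of these works shows that the actual error decreases for every bounded noise sequence.

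Our estimator follows Oja's subspace flow [Yan et al., 1994] and stops when the misfit reaches $\kappa$ times the noise bound. This stopping rule is Morozov's discrepancy principle. Its use to obtain monotone errors is classical in Hilbert spaces [Tautenhahn, 1994; Hanke, 2014], as is the related dead zone for Euclidean parameter errors [Goodwin and Sin, 1984]. Our contribution is to determine when it works for distances between subspaces. Given a noise bound and a bound $\rho<\pi/2$ on the initial Fubini–Study distance, we prove the following.

1. For $\kappa\ge\sec\rho$, a family of distances to the true system decreases strictly at every nontrivial update. No excitation or signal-to-noise condition is needed (Theorem 2).
2. No estimator can lower the threshold $\sec\rho$ (Theorem 3).
3. With at least two states, $p=2$ is the only exponent for which the $\ell^p$ norm of the sines of the principal angles can be made monotone with finite $\kappa$ (Theorem 4).
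4. Whenever the estimate is a state-space model, its parameter error is bounded by a term for the unexplored directions and a term for the noise (Theorem 6). For exact data, this bound is no larger than one of the three terms in [MC, Theorem 9] (Corollary 3).

Examples 2 and 3 show that two statements of [MC] need qualification even for exact data. Our proofs use neither statement.

## 2 Problem Setup

Unmarked norms are Euclidean or spectral. We write $\sigma_r(\cdot)$ for the $r$th largest singular value, taken to be zero when $r$ exceeds the rank, and $\preceq$ for the semidefinite order.

### 2.1 True and similar system

The true system is
$$x(k+1)=\Theta_Tz(k)+\zeta(k),\qquad z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\qquad \Theta_T=[A_T\;\,B_T],$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $n,m\ge1$, and $\zeta(k)$ is a disturbance. The parameters $\Theta_S=[A_S\;\,B_S]$ of the similar system are known. We let $\delta$ be any upper bound on $\|\Theta_T-\Theta_S\|_F$. The estimator does not use $\delta$.

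Put $\Lambda=n+m$ and $M=2n+m$, and let $\mathrm{Gr}(\Lambda,M)$ be the set of $\Lambda$-dimensional subspaces of $\mathbb R^M$. A subspace is a *model* if it has the form
$$\Gamma(\Theta)=\mathrm{Im}\begin{bmatrix}I\\ \Theta\end{bmatrix},\qquad \Theta\in\mathbb R^{n\times\Lambda}.$$
Set $\mathcal S=\Gamma(\Theta_S)$ and $\mathcal T=\Gamma(\Theta_T)$.

### 2.2 Data matrices

The $i$th sample $\tilde h_i\in\mathbb R^M$ is the measured value of $(x(i-1),u(i-1),x(i))$. With $Z_i=[z(0)\ \cdots\ z(i-1)]$, write
$$\tilde T_i=[\tilde h_1\ \cdots\ \tilde h_i]=T_i+W_i,\qquad T_i=\begin{bmatrix}I\\ \Theta_T\end{bmatrix}Z_i .$$
The columns of $T_i$ lie in $\mathcal T$. The matrix $W_i$ collects the disturbances and the measurement errors on states and inputs.

We allow a weight matrix $L_i$ with $i$ rows, the basic choice being $L_i=I$. Put $Y_i=\tilde T_iL_i$. The *misfit* of a subspace $\mathcal H$ with orthogonal projector $P$ is
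$$\mu_i(\mathcal H)=\|P^\perp Y_i\|_F,\qquad P^\perp=I-P .$$

### 2.3 Problem formulation and preliminaries

Let $\theta_1\ge\dots\ge\theta_\Lambda$ be the principal angles between two elements of $\mathrm{Gr}(\Lambda,M)$, in decreasing order. Define
$$d=\theta_1,\qquad s_p=\big\|(\sin\theta_k)_k\big\|_{\ell^p},\qquad d_{FS}=\arccos\prod_k\cos\theta_k .$$
Here $d$ is the distance used in [MC], $s_2$ is the chordal distance, and $d_{FS}\ge d$ is the Fubini–Study distance.

**Definition 1 (Admissible distances).** A function $F\in C^1[0,1)$ with $F(0)=0$ and $F'>0$ is *admissible* if $F'(x)$ is nondecreasing and $(1-x)F'(x)$ is nonincreasing. We define $F(1)$ as a limit and put
$$D_F=\sum_kF(\sin^2\theta_k).$$

The following standard distances [Ye and Lim, 2016] have admissible squares, as the last column shows.

| Distance | $F(\sin^2\theta)$ | $F'(\sin^2\theta)$ |
|---|---|---|
| chordal | $\sin^2\theta$ | $1$ |
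| Procrustes | $4\sin^2(\theta/2)$ | $\sec\theta$ |
| geodesic | $\theta^2$ | $\theta/(\sin\theta\cos\theta)$ |
| Martin | $-\log\cos^2\theta$ | $\sec^2\theta$ |

We write $D$ for the squared Martin distance. Since $D=-\log\cos^2d_{FS}$, it is an increasing function of $d_{FS}$.

**Assumption 1.**

1. Numbers $\varepsilon_i\ge0$ with $\|W_iL_i\|_F\le\varepsilon_i$ are known.
2. A number $\rho\in(0,\pi/2)$ with $d_{FS}(\mathcal S,\mathcal T)\le\rho$ is known.

The first part implies $\mu_i(\mathcal T)\le\varepsilon_i$.

**Problem 1.** Starting from $\mathcal H_0=\mathcal S$, construct $\mathcal H_i\in\mathrm{Gr}(\Lambda,M)$ such that $\mu_i(\mathcal H_i)\le\kappa\varepsilon_i$ and the distance from $\mathcal H_i$ to $\mathcal T$ never increases. Find the smallest $\kappa$ for which this is possible.

### 2.4 From state-space models to principal angles

We recall some standard facts [Stewart and Sun, 1990]. Let $K=[-\Theta_T\;\;I]$. The columns of $N=K^\top(KK^\top)^{-1/2}$ are an orthonormal basis of $\mathcal T^\perp$. If $\mathcal H$ has projector $P$, then the eigenvalues of $N^\top PN$ are $\sin^2\theta_k(\mathcal H,\mathcal T)$ for $k\le n$. The remaining angles are zero.

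The model $\Gamma(\Theta)$ has the orthonormal basis $Q=\left[\begin{smallmatrix}I\\ \Theta\end{smallmatrix}\right](I+\Theta^\top\Theta)^{-1/2}$. The sines of its angles to $\mathcal T$ are therefore the singular values of
$$N^\top Q=(I+\Theta_T\Theta_T^\top)^{-1/2}(\Theta-\Theta_T)(I+\Theta^\top\Theta)^{-1/2}.\tag{1}$$
The same formula holds for graphs over any orthogonal splitting of $\mathbb R^M$.

**Remark 1.** By (1), $s_2(\mathcal S,\mathcal T)\le\delta$. Also $\cos^2d_{FS}=\prod_k(1-\sin^2\theta_k)\ge1-s_2^2$. Hence Assumption 1(2) holds whenever $\delta\le\sin\rho$. For instance, $\sec\rho=2$ covers every $\delta\le\sqrt3/2$, in all dimensions.

## 3 Incremental Subspaces under Noise

With $\mathcal T_i=\mathrm{Im}\,\tilde T_i$, the estimate of [MC] is
$$\mathcal H_i^{MC}=\mathcal T_i+(\mathcal T_i^\perp\cap\mathcal S).\tag{2}$$
It interpolates the noise along with the signal.

**Example 1.** Let $n=m=1$, $\Theta_S=[0.7\;\;0.7]$ and $\tilde h_1=(1,1,1)$, as in [MC, Example 4]. Formula (2) gives the model $[0.5\;\;0.5]$. Suppose that $\Theta_T=[0.65\;\;0.65]$, which explains the sample with noise of norm about $0.221$. Then the update has tripled the parameter error. □

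We move only part of the way towards the data. Fix $\kappa$, put $\mathcal H_0=\mathcal S$, and define
$$\mathcal H_i=e^{\tau_iY_iY_i^\top}\mathcal H_{i-1},\qquad \tau_i=\min\Big\{\tau\in[0,\infty]:\ \mu_i\big(e^{\tau Y_iY_i^\top}\mathcal H_{i-1}\big)\le\kappa\varepsilon_i\Big\}.\tag{3}$$
The value $\tau=\infty$ denotes the limiting subspace. We set $\tau_i\varepsilon_i^2=0$ when $\varepsilon_i=0$, and write $P_i$ for the projector onto $\mathcal H_i$.

### 3.1 Properties of a single update

Fix a matrix $Y$ with $M$ rows, and let $\mu$ be its misfit. For $\mathcal H\in\mathrm{Gr}(\Lambda,M)$, put $G=YY^\top$ and $\mathcal H(\tau)=e^{\tau G}\mathcal H$, with projector $P(\tau)$.

**Lemma 1.** The limit $\mathcal H(\infty)$ exists in $\mathrm{Gr}(\Lambda,M)$. Along the flow,
$$\dot P\preceq G-P^\perp GP^\perp,\qquad \dot P\preceq\tfrac12G,\qquad -2\|Y\|^2\mu^2\le\frac{d\mu^2}{d\tau}\le0 .$$

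*Proof.* See Appendix A.1. ∎

The next inequality is the main tool. It places no condition on the rank of $Y$.

**Lemma 2.** Let $F$ be admissible and $0\le\varrho<\pi/2$. At every $\tau$ with $d(\mathcal H(\tau),\mathcal T)\le\varrho$,
$$\frac{d}{d\tau}D_F(\mathcal H(\tau),\mathcal T)\le-F'(\sin^2\varrho)\Big(\cos^2\!\varrho\;\mu(\mathcal H(\tau))^2-\mu(\mathcal T)^2\Big).$$

*Proof.* See Appendix A.2. ∎

**Theorem 1 (One update).** Let Assumption 1 hold, let $\kappa\ge\sec\rho$, and suppose that $d_{FS}(\mathcal H_{i-1},\mathcal T)\le\rho$. Then:

1. $\tau_i$ exists, and it is finite if $\varepsilon_i>0$.
2. If $\tau_i>0$, then $D_F(\mathcal H_i,\mathcal T)<D_F(\mathcal H_{i-1},\mathcal T)$ for every admissible $F$.
3. $D(\mathcal H_i,\mathcal T)\le D(\mathcal H_{i-1},\mathcal T)-(\kappa^2-\sec^2\rho)\,\tau_i\varepsilon_i^2$. In particular, $d_{FS}(\mathcal H_i,\mathcal T)\le\rho$.

*Proof.* Start the flow at $\mathcal H_{i-1}$ with $Y=Y_i$, and write $\varepsilon=\varepsilon_i$. Let $\tau^*$ be the first finite time at which $\mu\le\kappa\varepsilon$, and put $\tau^*=\infty$ if there is none. We may assume $\tau^*>0$.

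For $\tau<\tau^*$ we have $\mu(\mathcal H(\tau))>\kappa\varepsilon$, while $\mu(\mathcal T)\le\varepsilon$. If also $d_{FS}(\mathcal H(\tau),\mathcal T)\le\rho$, Lemma 2 gives
$$\frac{d}{d\tau}D_F<-F'(\sin^2\rho)(\kappa^2\cos^2\rho-1)\varepsilon^2\le0.\tag{4}$$

Let $t$ be the supremum of the times $\tau<\tau^*$ such that $d_{FS}\le\rho$ on $[0,\tau]$. Suppose $t<\tau^*$. By continuity, (4) holds at $t$. Then $D$, and hence $d_{FS}$, is smaller immediately after $t$ than at $t$, which contradicts the definition of $t$. So (4) holds throughout $[0,\tau^*)$.

Suppose next that $\tau^*=\infty$. Put $\varrho=d_{FS}(\mathcal H(1),\mathcal T)<\rho$ and $\mu_\infty=\mu(\mathcal H(\infty))\ge\kappa\varepsilon$. For $\tau\ge1$, Lemmas 1 and 2 give
$$\dot D\le-(\mu_\infty^2-\varepsilon^2\sec^2\varrho).$$
Since $D\ge0$, we must have $\mu_\infty\le\varepsilon\sec\varrho$. As $\sec\varrho<\kappa$, this forces $\varepsilon=\mu_\infty=0$.

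Thus $\tau_i=\tau^*$ in all cases, and part 1 holds. Integrating (4) gives parts 2 and 3. ∎

By induction, (3) is well defined for every $i$.

**Corollary 1 (Exact data).** Suppose that $d(\mathcal S,\mathcal T)<\pi/2$, and that $W_i=0$, $L_i=I$ and $\varepsilon_i=0$ for all $i$. Then $\mathcal H_i=\mathcal H_i^{MC}$.

*Proof.* Here (3) does not depend on $\kappa$, so Theorem 1 applies with any valid $\rho$. Zero misfit gives $\mathcal H_i\supseteq\mathcal T_i$. Every exponential applied up to time $i$ fixes $\mathcal T_i^\perp$ pointwise, so $\mathcal H_i\supseteq\mathcal T_i^\perp\cap\mathcal S$. These two subspaces are orthogonal, and their dimensions add up to at least $\Lambda$. Their sum is therefore $\mathcal H_i$. ∎

The condition $d(\mathcal S,\mathcal T)<\pi/2$ is exactly [MC, Assumption 2].

### 3.2 Properties as data accumulate

Define the computable quantity
$$\xi_i=\tfrac12\sum_{l=1}^i\tau_l\varepsilon_l^2 .$$

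**Theorem 2 (Monotone approach to $\mathcal T$).** Let Assumption 1 hold, let $\kappa\ge\sec\rho$, and let $0\le i<j$.

1. If $\mathcal H_j\ne\mathcal H_i$, then $D_F(\mathcal H_j,\mathcal T)<D_F(\mathcal H_i,\mathcal T)$ for every admissible $F$. The same holds for $d_{FS}$.
2. With $a_+=\max\{a,0\}$, the individual angles satisfy
$$\sum_k\big(\sin^2\theta_k(\mathcal H_j,\mathcal T)-\sin^2\theta_k(\mathcal H_i,\mathcal T)\big)_+\le\xi_j-\xi_i .$$
3. If $\kappa>\sec\rho$, then
$$\xi_j-\xi_i\le\frac{D(\mathcal H_i,\mathcal T)-D(\mathcal H_j,\mathcal T)}{2(\kappa^2-\sec^2\rho)},\tag{5}$$
and
$$\sin^2d(\mathcal H_j,\mathcal T)\le\Big(1+\frac{n}{2(\kappa^2\cos^2\rho-1)}\Big)\sin^2d(\mathcal H_i,\mathcal T).\tag{6}$$

*Proof.* Part 1 and (5) follow by applying Theorem 1 to the updates $i+1,\dots,j$.

For part 2, integrate $N^\top\dot PN\preceq\frac12N^\top GN$ over these updates. If $\varepsilon_l=0$, then $N^\top Y_l=0$, so update $l$ contributes nothing to the right side, even when $\tau_l=\infty$. Since $\|N^\top Y_l\|_F\le\varepsilon_l$, we obtain
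$$N^\top P_jN\preceq N^\top P_iN+\Xi,\qquad \Xi\succeq0,\qquad \operatorname{tr}\Xi\le\xi_j-\xi_i.\tag{7}$$
Let $\lambda_k$ be the $k$th largest eigenvalue of $N^\top P_iN+\Xi$. By monotonicity of eigenvalues, $\lambda_k$ is at least $\sin^2\theta_k(\mathcal H_j,\mathcal T)$ and at least $\sin^2\theta_k(\mathcal H_i,\mathcal T)$. The sum in part 2 is therefore at most
$$\sum_{k\le n}\big(\lambda_k-\sin^2\theta_k(\mathcal H_i,\mathcal T)\big)=\operatorname{tr}\Xi .$$

Finally, $-\log\cos^2\theta\le\tan^2\theta$ gives $D(\mathcal H_i,\mathcal T)\le n\sec^2\!\rho\,\sin^2d(\mathcal H_i,\mathcal T)$. Together with part 2 and (5), this proves (6). ∎

For exact data $\xi_i=0$, so every principal angle is nonincreasing. This contains the non-strict form of [MC, Theorem 5]. The strict form stated there for $d$ can fail.

**Example 2.** Take $n=m=2$, $A_S=A_T=0$, $B_S=I$ and $B_T=\mathrm{diag}(1.1,1.2)$. One exact sample with $x(0)=0$ and $u(0)=(1,0)$ gives $A_1=0$ and $B_1=\mathrm{diag}(1.1,1)$. The estimate has changed, but its largest angle to $\mathcal T$ is still $\arctan1.2-\pi/4$. □

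**Remark 2.** When many angles are moderately large, $\sec d_{FS}=e^{D/2}$ can be large. Put $d_0=d(\mathcal S,\mathcal T)<\pi/2$ and $D_0=D(\mathcal S,\mathcal T)$. Under Assumption 1(1), part 1 of Theorem 2 also holds whenever
$$\kappa^2>(2+D_0)\sec^2d_0 .$$
To see this, define $\varrho$ by $\cos^2\varrho=\frac12\cos^2d_0$. As long as $d\le\varrho$ along the successive flows, Lemma 2 bounds the accumulated value of $\xi$ by $D_0/(2(\kappa^2-\sec^2\varrho))$. This constant is less than $\frac12\cos^2d_0=\sin^2\varrho-\sin^2d_0$. By (7), applied at intermediate times, $d$ stays bounded away from $\varrho$. Hence (4) holds throughout with $\varrho$ in place of $\rho$, and the stopping argument is unchanged.

### 3.3 Limits of monotone identification

The next two results apply to every estimator and every similar system. Each uses one sample with $L_1=1$. Any vector in a model is a one-step trajectory, so a model within distance $\varepsilon$ of $\tilde h$ can produce that sample with measurement error at most $\varepsilon$.

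**Theorem 3 (The threshold is sharp).** Let $0<\rho<\pi/2$, $\varepsilon>0$ and $0\le\kappa<\sec\rho$. There are a sample $\tilde h$ and three models, each within Fubini–Study distance $\rho$ of $\mathcal S$ and within distance $\varepsilon$ of $\tilde h$, with the following property. Every $\mathcal H\in\mathrm{Gr}(\Lambda,M)$ with $\mathrm{dist}(\tilde h,\mathcal H)\le\kappa\varepsilon$ is strictly farther than $\mathcal S$ from one of the three, in $d_{FS}$ and in every admissible $D_F$.

*Proof.* Take an orthonormal basis $v_1,\dots,v_\Lambda$ of $\mathcal S$ and a unit vector $y\perp\mathcal S$. Choose $0<\alpha<\varphi<\rho$ with $\kappa\cos\varphi<1$ and $\sin\alpha<\cot\varphi$. Define
$$\mathcal T_\pm=\langle v_1,\ \cos\varphi\,v_2\pm\sin\varphi\,y,\ v_3,\dots,v_\Lambda\rangle,\qquad \mathcal T_*=\langle\cos\alpha\,v_1+\sin\alpha\,y,\ v_2,\dots,v_\Lambda\rangle .$$
For each of these bases, the determinant of the first $\Lambda$ rows is a combination of the cosine and sine of the angle, and it is nonzero at angle zero. After excluding finitely many angles, all three subspaces are therefore models. Each has exactly one nonzero angle to $\mathcal S$, equal to $\varphi$ or $\alpha$.

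Let $\tilde h=\varepsilon\sec\varphi\,(\cot\alpha\,v_1+y)$. It lies in $\mathcal T_*$ and at distance $\varepsilon$ from $\mathcal T_\pm$. Its distance to $\mathcal S$ is $\varepsilon\sec\varphi>\kappa\varepsilon$, so $\mathcal H\ne\mathcal S$.

Represent each subspace by the exterior product of an orthonormal basis. Then $\cos d_{FS}$ is the absolute value of the inner product of the representatives. Let $\omega_S=v_1\wedge\dots\wedge v_\Lambda$, and obtain $\omega_k$ by replacing $v_k$ with $y$. The vectors $\omega_S,\omega_1,\omega_2$ are orthonormal. The models $\mathcal T_\pm$ and $\mathcal T_*$ are represented by
$$\cos\varphi\,\omega_S\pm\sin\varphi\,\omega_2\qquad\text{and}\qquad\omega_*=\cos\alpha\,\omega_S+\sin\alpha\,\omega_1 .$$

Let $\omega$ represent $\mathcal H$, and put $a=|\langle\omega,\omega_S\rangle|<1$ and $b=|\langle\omega,\omega_2\rangle|$. Suppose that $\mathcal H$ is no farther than $\mathcal S$ from any of the three models in $d_{FS}$.

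The conditions for $\mathcal T_\pm$ give $|a\cos\varphi-b\sin\varphi|\ge\cos\varphi$. Since $a<1$, this forces $b\ge\cot\varphi$. The condition for $\mathcal T_*$ gives $|\langle\omega,\omega_*\rangle|\ge\cos\alpha$. Since $\omega_*\perp\omega_2$, this forces $b\le\sin\alpha<\cot\varphi$, a contradiction.

It remains to treat $D_F$. For admissible $F$, the function $u\mapsto F(1-e^{-u})$ is concave and vanishes at zero, so it is subadditive. Evaluating it at the numbers $-\log\cos^2\theta_k$ gives $D_F\ge F(\sin^2d_{FS})$. Equality holds when only one angle is nonzero, as is the case for $\mathcal S$ and each of the three models. The strict inequality therefore carries over to $D_F$. ∎

Thus $\sec\rho$ answers Problem 1 for every admissible distance. Letting $\rho\to\pi/2$ also shows that noisy data require some prior bound on the similarity.

**Theorem 4 (Only $p=2$ can be monotone).** Let $n\ge2$, $p\in[1,\infty]\setminus\{2\}$, $\kappa\ge1$ and $\varepsilon>0$. There is $c>1$ with the following property. Every neighbourhood of $\mathcal S$ contains four models, all within distance $\varepsilon$ of a common sample $\tilde h$, such that every $\mathcal H\in\mathrm{Gr}(\Lambda,M)$ with $\mathrm{dist}(\tilde h,\mathcal H)\le\kappa\varepsilon$ satisfies
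$$s_p(\mathcal H,\mathcal T')\ge c\,s_p(\mathcal S,\mathcal T')>0$$
for one of the four models $\mathcal T'$. For $p=\infty$ one can take $c^2=1+1/(40\kappa^2)$.

*Proof.* Put $\eta=1/(2\kappa)$ and $E=\mathrm{diag}(1,0)$, and let $\|\cdot\|_{(p)}$ denote the Schatten $p$-norm.

*Step 1.* We find $c_0>1$ and a $2\times2$ matrix $X$, whose first column is within $\eta$ of $(1,0)^\top$, such that
$$\|X-xE\|_{(p)}\ge c_0\|X\|_{(p)}\qquad\text{for all }x\ge2/5.\tag{8}$$

For $p=\infty$, take $X=\left[\begin{smallmatrix}1&-\eta\\ \eta&1\end{smallmatrix}\right]$, so that $\|X\|^2=1+\eta^2$. Multiplying on the left by the unit row vector $(-\eta,1)/\sqrt{1+\eta^2}$ gives
$$\|X-xE\|^2\ge1+\eta^2+\frac{\eta^2x^2}{1+\eta^2}.$$
Since $\eta\le1/2$, (8) holds with $c_0^2=1+16/(625\kappa^2)>1+1/(40\kappa^2)$.

For finite $p$, take $\alpha,\beta\in(0,\pi/2)$ with $2\sin\alpha=\eta$. Let $U$ and $V$ be orthogonal matrices with first rows $(\cos\alpha,\sin\alpha)$ and $(\cos\beta,-\sin\beta)$. Put
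$$X=U\,\mathrm{diag}(a_1,a_2)V^\top,\qquad a_1=\frac{\cos\alpha}{\cos\beta},\quad a_2=\frac{\sin\alpha}{\sin\beta}.$$
The first column of $X$ is $U(\cos\alpha,-\sin\alpha)^\top$, which is at distance $\eta$ from $(1,0)^\top$.

The ratio $a_2/a_1=\tan\alpha/\tan\beta$ can be any positive number. Since $p\ne2$, we can choose $\beta$ so that $(a_2/a_1)^{p-2}>\cot^2\alpha>1$. The singular values are then distinct and positive, and their derivatives with respect to $X_{11}$ are $U_{1k}V_{1k}$. Hence
$$\frac{d}{dx}\|X-xE\|_{(p)}^p\Big|_{x=0}=p\big(a_2^{p-2}\sin^2\alpha-a_1^{p-2}\cos^2\alpha\big)>0 .$$
Convexity in $x$ gives (8).

*Step 2.* Fix $c\in(1,c_0)$. Use orthonormal bases $(v_k)$ of $\mathcal S$ and $(y_k)$ of $\mathcal S^\perp$, and pad $2\times2$ matrices with zeros to obtain maps $\mathcal S\to\mathcal S^\perp$. Take the graphs of the four maps $tJXJ'$, where $J,J'\in\{\mathrm{diag}(1,\pm1)\}$. For small $t>0$ these are models in the given neighbourhood. Each is within $\varepsilon$ of
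$$\tilde h=\frac{\varepsilon}{\eta t}(v_1+ty_1),$$
and each satisfies $0<s_p(\mathcal S,\mathcal T')\le t\|X\|_{(p)}$ by (1).

Suppose that some $\mathcal H$ with $\mathrm{dist}(\tilde h,\mathcal H)\le\kappa\varepsilon$ violates the conclusion. The triangle inequality gives $d(\mathcal H,\mathcal S)=O(t)$. So $\mathcal H$ is the graph of a map $t\hat X$ with $\|\hat X\|=O(1)$, where the constants do not depend on $\mathcal H$. The misfit condition reads
$$\big\|(I+t^2\hat X\hat X^\top)^{-1/2}(y_1-\hat Xv_1)\big\|\le\tfrac12 .$$
Hence $\hat X_{11}\ge2/5$ for small $t$.

Let $X'$ be the leading $2\times2$ block of $\hat X$. The average of the four matrices $JX'J'$ is $\hat X_{11}E$. Passing to this block and using convexity,
$$\max_{J,J'}\|JXJ'-\hat X\|_{(p)}\ge\max_{J,J'}\|X-JX'J'\|_{(p)}\ge\|X-\hat X_{11}E\|_{(p)}\ge c_0\|X\|_{(p)} .$$
By (1), one of the four models has $s_p(\mathcal H,\mathcal T')\ge(1-O(t^2))\,c_0t\|X\|_{(p)}$. This is a contradiction for small $t$. ∎

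Since $s_\infty=\sin d$, monotonicity in the distance of [MC] does not extend to noisy data when $n\ge2$. For fixed $n\ge2$ and $\rho$, the excess $O(\kappa^{-2})$ in (6) has the best possible order.

### 3.4 Other noise descriptions

**Corollary 2.** Let Assumption 1(2) hold and let $\kappa'>\kappa>\sec\rho$. Suppose that $\varepsilon_i>0$ and that $\|W_iL\|_F\le\varepsilon_i$ for all $L$ in a bounded set $\mathcal L_i$. At time $i$, repeat update (3) with any $L\in\mathcal L_i$ whose current misfit exceeds $\kappa'\varepsilon_i$. This process stops after finitely many passes. Theorem 2 holds for the resulting sequence, with $\xi_i$ summed over the passes.

*Proof.* Theorem 1 applies to each pass, and Theorem 2 follows as before. By Lemma 1, each pass lasts at least $\log(\kappa'/\kappa)/\|\tilde T_iL\|^2$. By (5), their total duration at time $i$ is finite. ∎

Taking $\mathcal L_i$ to be all unit vectors covers the spectral bound $\|W_i\|\le\varepsilon_i$. Taking the coordinate vectors covers a bound on each sample. These noise descriptions coincide for one sample, so by Theorem 3 the infimum of the achievable factors is $\sec\rho$ for both.

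## 4 From Subspaces to State-Space Models

Theorem 8 of [MC] asserts that (2) is always a model. A quantitative restriction on $\delta$ is needed for this.

**Example 3.** Let $\Theta_S=[1\;\;3]$ and $\Theta_T=[-1\;\;3]$, with the exact sample $(1,0,-1)$. Since $\det(I+\Theta_T^\top\Theta_S)=9\ne0$, we have $d(\mathcal S,\mathcal T)<\pi/2$. Formula (2) gives $\langle(1,0,-1),(1,0,1)\rangle$. This subspace contains $(0,0,1)$ and is not a model. □

Define
$$\chi_T=\sqrt{1+\|\Theta_T\|^2},\qquad e_i=s_2(\mathcal H_i,\mathcal T),\qquad b_i=\|KP_i\|_F .$$

**Lemma 3.** Under the hypotheses of Theorem 2,
$$b_0\le\delta,\qquad b_i\le\chi_Te_i,\qquad b_j^2\le b_i^2+\chi_T^2(\xi_j-\xi_i).$$

*Proof.* See Appendix A.3. ∎

**Theorem 5 (Existence and uniqueness).** Let Assumption 1 hold and let $\kappa\ge\sec\rho$. If $b_i<1$, then $\mathcal H_i=\Gamma(\Theta_i)$ for a unique $\Theta_i=[A_i\;\,B_i]$. In particular, every $\mathcal H_i$ is a model if $\chi_T\delta<1$, or if $\delta<1$ and all the $\varepsilon_i$ are zero.

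*Proof.* If $\mathcal H_i$ contains a unit vector $h=(0,x)$ with $x\in\mathbb R^n$, then $b_i\ge\|Kh\|=1$. So for $b_i<1$, the projection of $\mathcal H_i$ onto the first $\Lambda$ coordinates is injective, and hence bijective. Thus $\mathcal H_i$ is the graph of a unique matrix. The last statement follows from Lemma 3 and $e_i\le e_0\le\delta$. ∎

## 5 Convergence of Parameters

### 5.1 Bound on the identification error

When $\mathcal H_i=\Gamma(\Theta_i)$, put $\chi_i=\sqrt{1+\|\Theta_i\|^2}$.

**Theorem 6 (Parameter error under noise).** Let Assumption 1 hold and let $\kappa\ge\sec\rho$.

1. We have $\delta\ge e_0\ge e_1\ge\cdots$, and $e_i<e_{i-1}$ whenever $\mathcal H_i\ne\mathcal H_{i-1}$. For $1\le r\le\operatorname{rank}(T_iL_i)$,
$$e_i^2\le\sum_{k=1}^{\Lambda-r}\sin^2\theta_k(\mathcal H_i,\mathcal T)+\frac{(1+\kappa)^2\varepsilon_i^2}{\sigma_r(T_iL_i)^2}.\tag{9}$$
The sum in (9) is at most $\xi_i+\sum_{k\le\Lambda-r}\sin^2\theta_k(\mathcal S,\mathcal T)$.
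2. If $\mathcal H_i$ is a model, then $e_i$ equals the normalized parameter error
$$\big\|(I+\Theta_T\Theta_T^\top)^{-1/2}(\Theta_i-\Theta_T)(I+\Theta_i^\top\Theta_i)^{-1/2}\big\|_F,$$
and
$$\frac{\|\Theta_i-\Theta_T\|_F}{\chi_i}\le b_i\le\min\Big\{\chi_Te_i,\ \sqrt{\delta^2+\chi_T^2\xi_i}\Big\}.\tag{10}$$
3. If $\chi_Te_i<1$, then $\mathcal H_i$ is a model and
$$\|\Theta_i-\Theta_T\|_F\le\frac{\chi_T^2\,e_i}{1-\chi_Te_i}.$$

*Proof.* Monotonicity follows from Theorem 2 with $F(x)=x$, and $e_0\le\delta$ by Remark 1.

Let $U$ consist of the $r$ leading left singular vectors of $T_iL_i$, and complete it to an orthonormal basis $[U\;\,U']$ of $\mathcal T$. Then
$$e_i^2=\|P_i^\perp U\|_F^2+\|P_i^\perp U'\|_F^2 .$$
For the first term,
$$\sigma_r(T_iL_i)\,\|P_i^\perp U\|_F\le\|P_i^\perp T_iL_i\|_F\le\mu_i(\mathcal H_i)+\|W_iL_i\|_F\le(1+\kappa)\varepsilon_i .$$
The compression of $P_i^\perp$ to $\mathcal T$ has eigenvalues $\sin^2\theta_k(\mathcal H_i,\mathcal T)$. By Ky Fan's maximum principle, the second term is at most the sum of the $\Lambda-r$ largest of them. This proves (9). Theorem 2(2) gives the stated bound on the sum.

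The identity in part 2 follows from (1). With $Q$ as in Section 2.4,
$$b_i=\|KQ\|_F=\big\|(\Theta_i-\Theta_T)(I+\Theta_i^\top\Theta_i)^{-1/2}\big\|_F\ge\|\Theta_i-\Theta_T\|_F/\chi_i .$$
Lemma 3 completes (10).

In part 3, the model exists by Lemma 3 and Theorem 5. Since $\chi_i$ is the spectral norm of $\left[\begin{smallmatrix}I\\ \Theta_i\end{smallmatrix}\right]$, we have $\chi_i\le\chi_T+\|\Theta_i-\Theta_T\|_F$. Substitute this into $\|\Theta_i-\Theta_T\|_F\le\chi_i\chi_Te_i$ and rearrange. ∎

The normalized error and the bound in part 3 are monotone. We do not claim that $\|\Theta_i-\Theta_T\|_F$ itself is monotone.

**Remark 3 (Dependence on $\delta$ and the noise).** Let $L_i=I$, $\varepsilon_i>0$ and $\chi_T\delta\le1/2$. Since $\sigma_\Lambda(T_i)\ge\sigma_\Lambda(Z_i)$, Theorem 6 gives
$$\|\Theta_i-\Theta_T\|_F\le2(1+\kappa)\chi_T^2\,t,\qquad t=\min\{\delta,\ \varepsilon_i/\sigma_\Lambda(Z_i)\}.$$
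No estimator can guarantee an error below $t$. Indeed, take any trajectory of the similar system, a unit vector $v$ with $\|Z_i^\top v\|=\sigma_\Lambda(Z_i)$, and a unit vector $q\in\mathbb R^n$. Both systems $\Theta_S\pm tqv^\top$ generate this trajectory with $\|W_i\|_F\le\varepsilon_i$, and they are $2t$ apart. Both satisfy Assumption 1(2) when $\delta\le\sin\rho$.

### 5.2 Comparison for exact data

For exact data with $\dim\mathcal T_i=i$, [MC, Theorem 9] states that
$$\|\Theta_i-\Theta_T\|_F\le\|\Theta_i\|_F\,\gamma\,\kappa_2\Big(\frac1{\nu_1}+\frac1{\|h_b\|}+\frac{\gamma}{\nu_1\|h_b\|}\Big),\qquad\gamma=2\sqrt{\Lambda-i}\,\sin\frac{d(\mathcal H_i,\mathcal T)}2 .\tag{11}$$
Here $\kappa_2$ and $\nu_1$ are the condition number and the Frobenius norm of the first $\Lambda$ rows of an orthonormal basis of $\mathcal T$. The vector $h_b$ consists of the last $n$ entries of the normalized first sample.

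**Corollary 3.** In the setting of Corollary 1, $b_i$ is nonincreasing and at most $\delta$. If $\mathcal H_i$ is a model, $\dim\mathcal T_i=i\ge1$ and $h_b\ne0$, then
$$\|\Theta_i-\Theta_T\|_F\le\chi_ib_i\le\frac{\|\Theta_i\|\,\gamma\,\kappa_2}{\|h_b\|}.$$

*Proof.* The first claim is Lemma 3 with $\xi_i=0$.

Since $\Theta_T$ has a nontrivial kernel, the extreme singular values of $(I+\Theta_T^\top\Theta_T)^{-1/2}$ are $1$ and $1/\chi_T$. Hence $\kappa_2=\chi_T$. Taking $r=i$ in (9) gives $e_i\le\sqrt{\Lambda-i}\,\sin d(\mathcal H_i,\mathcal T)\le\gamma$.

The normalized first sample lies in $\Gamma(\Theta_i)$, so $\|h_b\|^2\le\|\Theta_i\|^2(1-\|h_b\|^2)$. Equivalently, $\chi_i\le\|\Theta_i\|/\|h_b\|$. Now apply (10). ∎

Thus two of the three terms in (11) can be deleted, and $\|\Theta_i\|_F$ can be replaced by the spectral norm. In addition, the bound $\chi_ib_i\le\chi_i\delta$ contains no condition number, and it stays finite when $h_b=0$.

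### 5.3 Random disturbances

A suitable weight $L_i$ turns the preceding results into statistical guarantees. We use the following form of [Abbasi-Yadkori et al., 2011, Theorem 1].

Let $(\mathcal F_k)$ be a filtration. Suppose that $z(k)$ is $\mathcal F_k$-measurable, that the scalar $g(k)$ is $\mathcal F_{k+1}$-measurable, and that
$$\mathbb E\big[e^{ag(k)}\mid\mathcal F_k\big]\le e^{a^2R^2/2}\qquad\text{for all }a\in\mathbb R.\tag{12}$$
Put $V_i=I+Z_iZ_i^\top$ and let $\beta\in(0,1)$. Then, with probability at least $1-\beta$, for all $i$,
$$\Big\|V_i^{-1/2}\sum_{k<i}g(k)z(k)\Big\|^2\le R^2\big(\log\det V_i+2\log(1/\beta)\big).$$

**Corollary 4.** Let Assumption 1(2) hold and let $\kappa\ge\sec\rho$. Suppose that states and inputs are measured exactly, and that each coordinate of $\zeta(k)$ satisfies the above conditions on $g(k)$ with known $R$. Choose
$$L_i=Z_i^\top V_i^{-1/2},\qquad\varepsilon_i^2=nR^2\big(\log\det V_i+2\log(n/\beta)\big).$$
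With probability at least $1-\beta$, the conclusions of Theorems 2, 5 and 6 hold at all times. On the same event,
$$e_i^2\le\frac{2(1+\kappa)^2\varepsilon_i^2}{\sigma_\Lambda(Z_i)^2}\qquad\text{whenever }\sigma_\Lambda(Z_i)\ge1 .$$

*Proof.* Only the last $n$ rows of $W_i$ can be nonzero, and they contain the disturbances. Apply the quoted inequality to each row with failure probability $\beta/n$. This gives Assumption 1(1) for all $i$.

With $\lambda=\sigma_\Lambda(Z_i)^2\ge1$, we have
$$\sigma_\Lambda(T_iL_i)^2\ge\sigma_\Lambda(Z_iL_i)^2=\frac{\lambda^2}{1+\lambda}\ge\frac\lambda2 .$$
Take $r=\Lambda$ in (9). ∎

This rate has the form known for least squares [Lai and Wei, 1982]. Here the whole sequence $e_i$ is also monotone, starting from the first sample. The inputs may be generated by feedback from the current estimate.

## 6 Numerical Implementation

It is enough to store an orthonormal basis $N_i$ of $\mathcal H_i^\perp$, because $(e^{\tau G}\mathcal H)^\perp=e^{-\tau G}\mathcal H^\perp$.

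**Algorithm 1.** Start with an orthonormal basis $N_0$ of $\mathcal S^\perp$. At time $i$, carry out the first of steps 1–3 that applies, and then step 4.

1. If $\|N_{i-1}^\top Y_i\|_F\le\kappa\varepsilon_i$, set $N_i=N_{i-1}$.
2. If $\varepsilon_i=0$, let $N_i$ span the orthogonal complement of $\mathrm{Im}\,Y_i+\big(\mathcal H_{i-1}\cap(\mathrm{Im}\,Y_i)^\perp\big)$.
3. Let $N(\tau)$ be an orthonormal basis for the range of $e^{-\tau Y_iY_i^\top}N_{i-1}$. Find the smallest root $\tau_i$ of $\|N(\tau)^\top Y_i\|_F=\kappa\varepsilon_i$ by bisection, and set $N_i=N(\tau_i)$.
4. Partition $N_i^\top=[C_1\;\,C_2]$ with $C_2\in\mathbb R^{n\times n}$. If $C_2$ is invertible, return $\Theta_i=-C_2^{-1}C_1$.

Step 2 follows from the dimension argument in Corollary 1. Bisection applies in step 3 because the misfit is nonincreasing by Lemma 1. Given $Y_iY_i^\top$, one eigendecomposition costs $O(M^3)$ operations. Each trial value of $\tau$ then costs $O(Mn^2)$ in the eigenbasis. For $L_i=I$, the matrix $Y_iY_i^\top$ is maintained by rank-one updates.

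## 7 Illustrative Example

Return to Example 1 with $\varepsilon_1=0.225$ and $\kappa=1.05$. By Remark 1, this choice of $\kappa$ is valid whenever $\delta\le0.3$.

By symmetry, the flow passes through the models $[a\;\;a]$, with $a$ decreasing from $0.7$ towards $0.5$. Their misfit is $(2a-1)/\sqrt{1+2a^2}$. It starts at about $0.284$ and reaches $\kappa\varepsilon_1=0.23625$ at $a\approx0.662$.

| Estimate | $a$ | Parameter error |
|---|---|---|
| similar system | $0.700$ | $0.071$ |
| interpolation (2) | $0.500$ | $0.212$ |
| stopped flow (3) | $0.662$ | $0.017$ |

## 8 Conclusion and Future Work

Given a noise bound and a Fubini–Study similarity bound $\rho$, transfer identification can be made monotone in all admissible distances at once. The data must be allowed a misfit of $\sec\rho$ times the noise bound, and this factor is optimal. The estimator reduces to that of [MC] for exact data, and its parameter error bound is sharper. The analysis uses state measurements. For input–output data, one would also have to preserve the shift structure of a linear behaviour, which (3) does not enforce.

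## A Appendix

### A.1 Proof of Lemma 1

Use an eigenbasis of $G$, ordered by decreasing eigenvalue. Choose a basis of $\mathcal H$ whose vectors have their first nonzero entries in distinct positions. Multiply each vector by $e^{\tau(G-\lambda I)}$, where $\lambda$ is the eigenvalue at its first nonzero position. The resulting vectors span $\mathcal H(\tau)$ and converge as $\tau\to\infty$. Their limits keep the same first nonzero entries and are therefore independent. Hence $\mathcal H(\infty)$ exists.

Let $V_0$ be a basis matrix of $\mathcal H$ and put $V=e^{\tau G}V_0$. Differentiating $P=V(V^\top V)^{-1}V^\top$ gives
$$\dot P=P^\perp GP+PGP^\perp .$$
Expanding $G=(P+P^\perp)G(P+P^\perp)$ yields
$$G-P^\perp GP^\perp-\dot P=PGP\succeq0,\qquad G-2\dot P=(P-P^\perp)G(P-P^\perp)\succeq0 .$$
Finally, $\mu^2=\operatorname{tr}(P^\perp G)$ has derivative $-\operatorname{tr}(G\dot P)=-2\|P^\perp GP\|_F^2$, and $\|P^\perp GP\|_F\le\mu\|Y\|$. ∎

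### A.2 Proof of Lemma 2

Put $\Sigma=N^\top PN$, so that $D_F=\operatorname{tr}F(\Sigma)$. Near the time considered, the spectrum of $\Sigma$ lies in a compact subinterval of $[0,1)$. Hence
$$\frac{d}{d\tau}D_F=\operatorname{tr}\big(F'(\Sigma)\dot\Sigma\big).$$
This identity is immediate for polynomials, and it extends to $F$ by approximation in $C^1$.

At the time considered, let $q_1,\dots,q_n$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $x_k\le\bar x:=\sin^2\varrho$. The vectors $y_k=Nq_k$ form an orthonormal basis of $\mathcal T^\perp$. The vectors $P^\perp y_k$ are mutually orthogonal, with squared norms $1-x_k$. So $P^\perp y_k=\sqrt{1-x_k}\,w_k$, where $w_1,\dots,w_n$ is an orthonormal basis of $\mathcal H(\tau)^\perp$.

The first inequality of Lemma 1 gives
$$\frac{d}{d\tau}D_F=\sum_kF'(x_k)\,y_k^\top\dot Py_k\le\sum_kF'(x_k)\|Y^\top y_k\|^2-\sum_k(1-x_k)F'(x_k)\|Y^\top w_k\|^2 .$$
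By admissibility,
$$F'(x_k)\le F'(\bar x),\qquad(1-x_k)F'(x_k)\ge\cos^2\!\varrho\;F'(\bar x).$$
The result follows because $\sum_k\|Y^\top y_k\|^2=\mu(\mathcal T)^2$ and $\sum_k\|Y^\top w_k\|^2=\mu(\mathcal H(\tau))^2$. ∎

### A.3 Proof of Lemma 3

Using the orthonormal basis of $\mathcal S$ from Section 2.4,
$$b_0=\big\|(\Theta_S-\Theta_T)(I+\Theta_S^\top\Theta_S)^{-1/2}\big\|_F\le\delta .$$
Since $K=(KK^\top)^{1/2}N^\top$, we have $b_i^2=\operatorname{tr}(KK^\top N^\top P_iN)$. Moreover, $0\preceq KK^\top\preceq\chi_T^2I$ and $\operatorname{tr}(N^\top P_iN)=e_i^2$. This gives $b_i\le\chi_Te_i$. Finally, (7) gives
$$b_j^2\le b_i^2+\operatorname{tr}(KK^\top\Xi)\le b_i^2+\chi_T^2(\xi_j-\xi_i).\qquad∎$$
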